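# Distributed Unknown Input Observers without Input Bounds: Exact Geometric Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed state estimation for a linear time-invariant plant when each node knows only some of the inputs and the others obey no global bound or growth restriction. In continuous time, we construct a distributed unknown input observer (DUIO) whose nodes exchange only their estimates, over delay-free links. It requires only that the nodes jointly satisfy Hautus's rank and zero conditions. The error decays exponentially, with one bound valid for all locally bounded inputs. The graph may be any fixed strongly connected digraph, or a uniformly connected balanced digraph with bounded, locally Lipschitz weights. This removes the input bound from the theorem of Zhao, Yang, Parisini and Chen and strictly weakens its geometric condition. If the input matrix has full column rank, our conditions are necessary even for centralized nonlinear finite-dimensional observers. The design uses a singular gain at the nodes that violate the local rank condition, and we prove that this is unavoidable. In discrete time, for a fixed strongly connected digraph and an input matrix of full column rank, we determine exactly how many communication rounds per sample are needed for zero steady-state error.

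## I. Introduction

In a power grid or a vehicle platoon, commands are issued at many places and measurements are taken at many others. A monitoring unit attached to one part of such a plant sees a few outputs and a few inputs. The remaining inputs may come from a fault, an attack, or a distant controller, and the unit has no say in how large they become. It is therefore natural to ask for distributed estimators whose guarantees do not depend on those inputs.

The plant is linear and time-invariant (LTI), and evolves according to one of
$$\dot x(t)=Ax(t)+Bu(t),\tag{1a}$$
$$x(t+1)=Ax(t)+Bu(t),\tag{1b}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Node $i\in\mathbf N=\{1,\dots,N\}$ measures an output $y_i$ and knows some components of $u$, collected in $u_i$. The other components form $\bar u_i$. Splitting the columns of $B$ accordingly gives
$$y_i=C_ix,\qquad Bu=B_iu_i+\bar B_i\bar u_i .\tag{2}$$
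*In a distributed unknown input observer (DUIO), every node must produce an estimate $\hat x_i$ of the whole state from $u_i$, $y_i$ and the messages of its neighbors.*

### A. Brief Survey of Related Works

When all inputs are known everywhere, joint detectability suffices for distributed estimation on a fixed connected network [2]–[4]. For a single observer with unknown inputs, Hautus [5] showed that a linear solution exists exactly when a rank condition holds and the invariant zeros are stable. The DUIOs of [6]–[8] allow arbitrary inputs, but impose the rank condition at every node:
$$\operatorname{rank}(C_i\bar B_i)=\operatorname{rank}\bar B_i .\tag{3}$$

The closest work to ours is that of Zhao, Yang, Parisini and Chen [1]. They associate with node $i$ the smallest $(C_i,A)$-invariant subspace $\mathscr W_{g,i}^*\supseteq\operatorname{Im}\bar B_i$ whose quotient dynamics can be stabilized by output injection. Their continuous-time result [1, Theorem 2] gives asymptotic convergence on a fixed connected undirected graph if
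$$\bigcap_{i}\mathscr W^*_{g,i}=0\tag{4}$$
and the unknown inputs have a known bound. Condition (4) forces $\bigcap_i\operatorname{Im}\bar B_i=0$, so it excludes a disturbance that is unknown to all nodes.

Related designs also trade (3) for boundedness. In [9], the inputs must be bounded at the nodes that violate (3). The adaptive design recalled in [10, Section 2] needs a bound to exist but not to be known. It also requires the locally reconstructible functions of the state to determine the state.

In discrete time, [1, Theorem 3] assumes
$$\bigcap_i\big(\mathscr W^*_{g,i}\cap\operatorname{Ker}C_i\big)=0\tag{5}$$
and uses $d$ communication rounds per sample. Its error bound is proportional to $\|x(t)\|$ and, in general, vanishes only as $d\to\infty$. The later scheme [11] also assumes (5) and is exact in the same limit. The necessity statements in [1] concern the particular observers proposed there.

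### B. Main Contributions and Paper Organization

1. We remove the input bound from [1, Theorem 2] and replace (4) by the strictly weaker joint form of Hautus's conditions (Theorems 1 and 2). Each node has $n$ dynamic states and sends only its estimate. The error bound is exponential, independent of the input, and linear in the amplitude of locally Lipschitz sensor and link noise. The graph may be directed and time-varying, subject to Assumption 1.
2. For $B$ of full column rank, we show that no finite-dimensional observer in the sense of Definition 1, even a centralized one, admits weaker conditions or a larger range of exponential rates (Theorem 3). We also show that a singular gain is needed at exactly the nodes that violate (3) (Theorem 4).
3. In discrete time, on a fixed strongly connected digraph, we give a linear DUIO with $n$-dimensional messages. It is exact when the joint zeros are stable and the rank condition holds for every $d$-hop neighborhood (Theorem 5). For $B$ of full column rank, no deterministic $d$-round scheme is exact otherwise (Corollary 1).

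Several tools are borrowed. The singular gain comes from funnel control [12] and its network versions [13], [14]. Strong coupling that produces averaged dynamics is the idea of blended dynamics [15]. Fixed modes were used for distributed observers in [2], [3], [8], and multi-hop subspaces in [16]. The new step is a choice of positive semidefinite matrices $E_i$ that eliminate both the unknown input and the singular gain from the error dynamics, while their sum loses no joint information.

Section II states the problem and Section III develops the geometric conditions. Section IV contains the designs and their converses. Section V gives examples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $M^\dagger$ is the Moore–Penrose inverse. A node signal without its index is the stack over all nodes. Thus $y=\operatorname{col}(y_i)$, and $e=\operatorname{col}(e_i)$ with $e_i=x-\hat x_i$. The exception is $u$, which always denotes the plant input. We put $C=\operatorname{col}(C_i)$. Differential relations hold almost everywhere.

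### B. Problem Setup

In continuous time, an *input* is any measurable function that is bounded on bounded intervals.

Node $i$ hears node $j$ at time $t$ when the weight $a_{ij}(t)$ is positive. The Laplacian is defined by $(\mathcal L\mu)_i=\sum_ja_{ij}(\mu_i-\mu_j)$, and we put $\Lambda=\mathcal L\otimes I_n$.

**Assumption 1.** The weights $a_{ij}:[0,\infty)\to[0,\bar a]$ are locally Lipschitz. There is $\lambda_0>0$ such that, for all $t$, we have $\mathbf 1^\top\mathcal L(t)=0$ and $\mu^\top\mathcal L(t)\mu\ge\lambda_0\|\mu\|^2$ whenever $\mathbf 1^\top\mu=0$.

No limit is placed on how fast the weights vary. Every fixed connected undirected graph satisfies the assumption. So does every fixed strongly connected digraph, after row $i$ of its Laplacian is multiplied by the $i$th entry of a positive left null vector. Indeed, the symmetric part then becomes the Laplacian of a connected undirected graph.

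For the converse results, we specify a class of observers.

**Definition 1.** A *continuous-time observer* is a finite-dimensional system
$$\dot z\in F(t,z,y,u_1,\dots,u_N),\qquad \hat x_i=h_i(t,z,y),\quad i\in\mathbf N .$$
Here $(t,z,y)$ ranges over a set $\Omega$ that is open relative to $t\ge0$, each $h_i$ is continuous, and $F$ is locally bounded. An initial state is *admissible* if $(0,z(0),y(0))\in\Omega$, and one must exist for every $x(0)$.

- The observer has *rate* $\alpha\ge0$ if, for every $x(0)$, input and admissible $z(0)$, a solution exists, every solution extends to $[0,\infty)$, and $\exp(\alpha t)e(t)\to0$ along each of them.
- It is a *DUIO* if $z=\operatorname{col}(z_i)$, $\hat x_i=h_i(t,z_i,y_i)$, and $\dot z_i\in F_i(t,z_i,y_i,u_i,\{\hat x_j:a_{ij}(t)>0\})$.
- Node $i$ of a DUIO is *regular* if $h_i$ and $F_i$ are defined for all values of their arguments, with $h_i$ continuous and $F_i$ bounded on bounded sets.

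Linear nodes, sliding-mode nodes and the usual adaptive-gain nodes are regular.

In discrete time, the graph is fixed and the timing is that of [1]. At step $t$, node $i$ obtains $y_i(t)$ and $u_i(t-1)$, takes part in $d\ge1$ synchronous rounds of communication, and then outputs $\hat x_i(t)$. A *$d$-round scheme* is any deterministic algorithm with this timing, with no limit on memory or message size.

## III. Geometric Approach based on Blind Subspaces

### A. Basic Elements

Define the *blind subspace* of node $i$ by
$$\mathscr K_i=\operatorname{Im}\bar B_i\cap\operatorname{Ker}C_i .$$
It consists of the directions in which an input can move the state with no immediate effect on the data of node $i$. Condition (3) says that $\mathscr K_i=0$.

Let $K_i$ and $T_i$ be the orthogonal projectors onto $\mathscr K_i$ and $(\operatorname{Im}\bar B_i)^\perp$, respectively, and put
$$E_i=C_i^\top C_i+T_i,\qquad H_i=E_i^\dagger C_i^\top,\qquad E=\sum_iE_i,\qquad T=\sum_iT_i .$$
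The matrix $E_i$ is symmetric positive semidefinite with kernel $\mathscr K_i$. Therefore
$$E_iE_i^\dagger=E_i^\dagger E_i=I-K_i,\quad C_iK_i=0,\quad T_i\bar B_i=0,\quad E_i(I-H_iC_i)=T_i .\tag{6}$$
The last identity follows from $E_iH_iC_i=(I-K_i)C_i^\top C_i=C_i^\top C_i$.

We will also use the following fact, which is immediate from uniqueness of coordinates.

**Lemma 1.** Let $B$ have full column rank and let $\mathbf S\subseteq\mathbf N$ be nonempty. If a real or complex vector $\kappa$ lies in $\operatorname{Im}\bar B_j$ for all $j\in\mathbf S$, then $\kappa=Bg$, where $g$ vanishes in every input component known to a node of $\mathbf S$.

### B. Joint Conditions

**Assumption 2.** The blind subspaces satisfy $\bigcap_i\mathscr K_i=0$.

**Definition 2.** A number $\lambda\in\mathbb C$ is a *joint zero* if some nonzero $\omega\in\mathbb C^n$ satisfies
$$C_i\omega=0,\qquad T_i(\lambda I-A)\omega=0\qquad\text{for all }i\in\mathbf N.\tag{7}$$
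The set of joint zeros is denoted by $\mathcal Z$.

Since $\mathcal Z$ is the set where a polynomial matrix lacks full column rank, it is either finite or all of $\mathbb C$.

Suppose that $B$ has full column rank, and let $\bar B_0$ collect the columns known to no node. Then Assumption 2 reads $\operatorname{rank}(C\bar B_0)=\operatorname{rank}\bar B_0$, and (7) describes the zeros of $(C,A,\bar B_0)$. These are the ingredients of Hautus's conditions for a fusion center that holds all the data.

**Theorem 1.**

1. Assumption 2 holds if and only if $E$ is positive definite. In that case, $\mathcal Z$ is the set of unobservable eigenvalues of $(C,E^{-1}TA)$.
2. Let $\mathbb C_g$ be the stability region used to define $\mathscr W^*_{g,i}$. Each of (4) and (5) implies Assumption 2 and $\mathcal Z\subset\mathbb C_g$.

*Proof.* The kernel of a sum of positive semidefinite matrices is the intersection of their kernels. Applied to $E$, this gives the first claim. If $C\omega=0$, then $E\omega=T\omega$. Hence $E^{-1}TA\omega=\lambda\omega$ is equivalent to $T(\lambda I-A)\omega=0$, and thus to (7).

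Since (4) implies (5), it suffices to assume (5). Assumption 2 follows from $\mathscr K_i\subseteq\mathscr W^*_{g,i}\cap\operatorname{Ker}C_i$. By the definition of $\mathscr W^*_{g,i}$, there are matrices $P_i,J_i,\bar A_i$ such that
$$\operatorname{Ker}P_i=\mathscr W^*_{g,i},\qquad P_iA+J_iC_i=\bar A_iP_i ,$$
and the spectrum of $\bar A_i$ lies in $\mathbb C_g$. Suppose that (7) holds with $\lambda\notin\mathbb C_g$. Then $(\lambda I-A)\omega\in\operatorname{Im}\bar B_i\subseteq\operatorname{Ker}P_i$, so $\bar A_iP_i\omega=\lambda P_i\omega$. Thus $P_i\omega=0$ for every $i$, and (5) gives $\omega=0$. ∎

The next lemma, a variant of [4, Lemma 4], supplies the coercivity used in the design.

**Lemma 2.** Under Assumptions 1 and 2, put
$$\theta=\frac{\lambda_0}{1+Nb_0^2},\qquad b_0=\big\|E^{-1}[E_1\ \cdots\ E_N]\big\| .$$
Then $\eta^\top\Lambda(t)\eta\ge\theta\|\eta\|^2$ whenever $\sum_iE_i\eta_i=0$. In particular, this holds whenever $\eta_i\in\mathscr K_i$ for all $i$.

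*Proof.* Write $\eta_i=\bar\eta+\eta_i^\perp$ with $\sum_i\eta_i^\perp=0$. Then $E\bar\eta=-\sum_iE_i\eta_i^\perp$, so
$$\|\eta\|^2=N\|\bar\eta\|^2+\|\eta^\perp\|^2\le(1+Nb_0^2)\|\eta^\perp\|^2 .$$
By Assumption 1, $\eta^\top\Lambda\eta=(\eta^\perp)^\top\Lambda\eta^\perp\ge\lambda_0\|\eta^\perp\|^2$. ∎

## IV. Distributed Unknown Input Observer Design

### A. DUIO Design for Continuous-time Systems

Node $i$ runs
$$
\begin{aligned}
\hat x_i&=z_i+H_iy_i,\\
\dot z_i&=(I-H_iC_i)(A\hat x_i+B_iu_i)+E_i^\dagger q_i+v_i,\\
q_i&=L_i(y_i-C_i\hat x_i)+\chi\sum_ja_{ij}(t)(\hat x_j-\hat x_i),\\
v_i&=\frac{\psi_i\,\sigma_i}{\psi_i^2-\|\sigma_i\|^2},\qquad \sigma_i=K_iq_i .
\end{aligned}\tag{8}
$$
These equations are defined on the set where $\|\sigma_i\|<\psi_i$ for all $i$. The funnel radius is $\psi_i(t)=\psi_i^0\rho(t)$, where $\rho$ is a positive, locally Lipschitz design function with $\rho(0)=1$. At start-up, node $i$ stores any number $\psi_i^0>\|\sigma_i(0)\|$, which it can choose from its own data. For Definition 1, this number counts as a constant state. The initial values $z_i(0)$ are arbitrary.

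To select the gains, let Assumption 2 hold, and let $\beta>0$ satisfy
$$\operatorname{Re}\lambda<-\beta\qquad\text{for all }\lambda\in\mathcal Z.\tag{9}$$
Put $M_i=T_iA-L_iC_i$ and
$$\bar M=E^{-1}\sum_iM_i=E^{-1}TA-E^{-1}[L_1\ \cdots\ L_N]\,C .$$
By Theorem 1, we can choose the $L_i$ and some $\beta_1>\beta$ so that $\bar M+\beta_1I$ is Hurwitz. Let $P>0$ solve
$$P\bar M+\bar M^\top P+2\beta_1P=-2I ,$$
and set
$$b_1=\big\|[\,PE^{-1}M_1+M_1^\top\ \ \cdots\ \ PE^{-1}M_N+M_N^\top\,]\big\|,\qquad b_2=\max_i\|M_i+\beta_1E_i\| .$$

We analyze (8) in the presence of noise. Node $i$ measures $y_i=C_ix+\nu_i$ and receives $\hat x_j+\nu_{ij}$ in place of $\hat x_j$. The stack $\nu$ of all noise signals is locally Lipschitz, with no global bound on its derivative.

**Theorem 2.** Consider the plant (1a) and the observer (8). Let Assumptions 1 and 2 and condition (9) hold, choose the $L_i$ as above, and let
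$$\chi>\frac{b_1^2+2b_2}{2\theta}.\tag{10}$$
For every $x(0)$, input, noise and admissible initial state, the observer has a unique solution on $[0,\infty)$, and
$$\|e(t)\|\le c\exp(-\beta t)\|e(0)\|+c\sup_{0\le\tau\le t}\exp(-\beta(t-\tau))\big(\|\psi(\tau)\|+\|\nu(\tau)\|\big).\tag{11}$$
The constant $c$ depends only on the plant matrices, the gains, $\beta$, $\beta_1$, $\lambda_0$ and $\bar a$. In particular, if $\rho(t)=\exp(-\beta t)$ and $\nu=0$, then
$$\|e(t)\|\le c\exp(-\beta t)\big(\|e(0)\|+\|\psi(0)\|\big)\qquad\text{for every input.}$$
Moreover, if all $\bar u_i$ and $\dot a_{ij}$, as well as $\nu,\dot\nu,\rho$ and $\dot\rho/\rho$, are bounded, then every $v_i$ is bounded.

*Proof.* On its open domain, the right-hand side of (8) is locally Lipschitz in $z$, and measurable and locally bounded in $t$. Hence there is a unique maximal solution, defined on some interval $[0,t^*)$, and along it $\|\sigma_i\|<\psi_i$. We first prove (11) on this interval and then show that $t^*=\infty$. The letter $c$ denotes constants with the dependence stated in the theorem.

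*Step 1: eliminating the input.* Put $\epsilon_i=(I-H_iC_i)x-z_i=e_i+H_i\nu_i$. By (1a), (2) and (8),
$$\dot\epsilon_i=f_i-v_i,\qquad f_i=(I-H_iC_i)(Ae_i+\bar B_i\bar u_i)-E_i^\dagger q_i,\tag{12}$$
$$q_i=L_iC_i\epsilon_i+\chi(\Lambda\epsilon)_i+\tilde\nu_i,\tag{13}$$
where
$$\tilde\nu_i=L_i(I-C_iH_i)\nu_i+\chi\sum_ja_{ij}(H_j\nu_j-H_i\nu_i+\nu_{ij}).$$
Multiply (12) by $E_i$. Since $v_i\in\mathscr K_i$, the identities (6) give $E_i\dot\epsilon_i=T_iAe_i-q_i+\sigma_i$. Equivalently,
$$E_i\dot\epsilon_i=M_i\epsilon_i-\chi(\Lambda\epsilon)_i+w_i,\qquad w_i=\sigma_i-\tilde\nu_i-T_iAH_i\nu_i .\tag{14}$$
Neither $\bar u_i$ nor $v_i$ appears in (14), and $\|w\|\le c(\|\psi\|+\|\nu\|)$.

*Step 2: an energy estimate.* Put $\xi=E^{-1}\sum_iE_i\epsilon_i$ and $\eta_i=\epsilon_i-\xi$. Then $\sum_iE_i\eta_i=0$ and $\Lambda\epsilon=\Lambda\eta$. Summing (14) and using $\mathbf 1^\top\mathcal L=0$ gives
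$$\dot\xi=\bar M\xi+E^{-1}\sum_i(M_i\eta_i+w_i).$$
Because $\sum_i\eta_i^\top E_i\dot\xi=0$, we also have
$$\frac{d}{dt}\sum_i\eta_i^\top E_i\eta_i=2\sum_i\eta_i^\top(M_i\xi+M_i\eta_i+w_i)-2\chi\,\eta^\top\Lambda\eta .$$
Let $V=\xi^\top P\xi+\sum_i\eta_i^\top E_i\eta_i$. By Lemma 2,
$$
\begin{aligned}
\dot V+2\beta_1V&\le-2\|\xi\|^2+2b_1\|\xi\|\|\eta\|+2(b_2-\chi\theta)\|\eta\|^2+c(\|\xi\|+\|\eta\|)\|w\|\\
&\le-\|\xi\|^2-(2\chi\theta-b_1^2-2b_2)\|\eta\|^2+c(\|\xi\|+\|\eta\|)\|w\|\\
&\le c\|w\|^2,
\end{aligned}
$$
where the last step uses (10). Let $\varpi(t)$ denote the supremum in (11). For $\tau\le t$, we have $\|w(\tau)\|\le c\exp(\beta(t-\tau))\varpi(t)$. Since $\beta_1>\beta$, integration yields
$$\sqrt{V(t)}\le c\exp(-\beta t)\|\epsilon(0)\|+c\,\varpi(t).\tag{15}$$

*Step 3: the blind components.* Split $\eta_i=\eta_i'+\eta_i''$ with $\eta_i''=K_i\eta_i$. Since $E_i$ is positive definite on $\mathscr K_i^\perp$, we have $\|\xi\|+\|\eta'\|\le c\sqrt V$.

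Take the inner product of (13) with $\eta_i''$ and sum over $i$. Using $C_i\eta_i''=0$ and $(\eta_i'')^\top q_i=(\eta_i'')^\top\sigma_i$, we obtain
$$\chi(\eta'')^\top\Lambda\eta''=\sum_i(\eta_i'')^\top\big(\sigma_i-\tilde\nu_i-L_iC_i(\xi+\eta_i')\big)-\chi(\eta'')^\top\Lambda\eta' .$$
By Lemma 2, the left side is at least $\chi\theta\|\eta''\|^2$. Hence
$$\|\eta''\|\le c\big(\sqrt V+\|\psi\|+\|\nu\|\big).$$
Together with (15) and $e_i=\xi+\eta_i'+\eta_i''-H_i\nu_i$, this proves (11) on $[0,t^*)$.

*Step 4: the funnel boundary is never reached.* Put $s_i=\sigma_i/\psi_i$, so that $v_i=s_i/(1-\|s_i\|^2)$, and let
$$U=-\tfrac12\sum_i\psi_i^0\ln(1-\|s_i\|^2).$$
Since $K_iv_i=v_i$, differentiation gives $\rho\dot U=v^\top\big(\dot q-(\dot\rho/\rho)q\big)$. By (12), (13) and $C_iv_i=0$,
$$\dot q-\frac{\dot\rho}{\rho}q=\gamma-\chi\Lambda v,\qquad 
\gamma=\big(\operatorname{diag}(L_iC_i)+\chi\Lambda\big)f+\chi\dot\Lambda\epsilon+\dot{\tilde\nu}-\frac{\dot\rho}{\rho}q .$$
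Lemma 2 applies to $v$, and therefore
$$\rho\dot U\le\|v\|\big(\|\gamma\|-\chi\theta\|v\|\big).\tag{16}$$

Suppose that $t^*<\infty$. By (11), the signals $e$, $\epsilon$ and $q$ are bounded on $[0,t^*)$. The input is bounded there too, so $\|\gamma\|\le\bar\gamma$ almost everywhere for some $\bar\gamma$.

On the set where $\|v\|\le\bar\gamma/(\chi\theta)$, each $\|s_i\|$ stays away from $1$, so $U\le\bar U$ there for some $\bar U$. By (16), $\dot U\le0$ wherever $U>\bar U$. Thus $U\le\max\{U(0),\bar U\}$, and $\|s_i\|\le\bar s<1$ on $[0,t^*)$.

The states $z_i=(I-H_iC_i)x-\epsilon_i$ are also bounded. The solution therefore stays in a compact subset of the domain, which contradicts maximality. Hence $t^*=\infty$.

Under the final hypothesis of the theorem, $\gamma$ is bounded on $[0,\infty)$. The same argument then gives $\|s_i\|\le\bar s<1$ for all time, so $v$ is bounded. ∎

**Remark 1.** The gains depend on the graph only through $\lambda_0$, and they use no information about the input signal. The equations become stiff as $\psi\to0$. The choice $\rho\equiv1$ avoids a shrinking funnel. It gives $\limsup_{t\to\infty}\|e(t)\|\le c\|\psi(0)\|$ in the absence of noise, again for every input.

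The two converses below concern the noise-free problem.

**Theorem 3 (Existence of a design).** Let Assumption 1 hold, let $B$ have full column rank, and let $\alpha\ge0$. The following are equivalent.

(a) Assumption 2 holds, and $\operatorname{Re}\lambda<-\alpha$ for every joint zero $\lambda$.

(b) There is a DUIO of rate $\alpha$.

(c) There is a continuous-time observer of rate $\alpha$, possibly centralized.

*Proof.* *(Sufficiency)* Under (a), the set $\mathcal Z$ is finite, so (9) holds for some $\beta>\alpha$. Theorem 2 with $\rho(t)=\exp(-\beta t)$ gives (b). Clearly (b) implies (c).

*(Necessity)* Assume (c). Suppose first that (7) holds with $\omega\ne0$ and $\operatorname{Re}\lambda\ge-\alpha$. By Lemma 1, $(\lambda I-A)\omega=Bg$, where $g$ vanishes on all known inputs. The real and imaginary parts of
$$x(t)=\exp(\lambda t)\omega,\qquad u(t)=\exp(\lambda t)g$$
are plant trajectories that produce the same data as the zero trajectory. One observer solution therefore serves all three. It follows that $\exp((\alpha+\lambda)t)\omega\to0$, which is false.

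Suppose next that $\bigcap_i\mathscr K_i$ contains a unit vector $\kappa$. Write $\kappa=Bg$ as in Lemma 1. We construct an input and a solution on successive intervals $[j,j+1]$, $j=0,1,\dots$. Given both up to time $j$, apply $u=g/\delta$ on $(j,j+\delta]$ and $u=0$ on $(j+\delta,j+1]$, where $0<\delta<1$. All known inputs remain zero. As $\delta\to0$, uniformly in $\tau\in[0,\delta]$,
$$x(j+\tau)=x(j)+\frac{\tau}{\delta}\kappa+O(\delta).\tag{17}$$
Since $C\kappa=0$, this gives $y(j+\tau)=y(j)+O(\delta)$.

With the known inputs zero, $F$ is bounded near the point $(j,z(j),y(j))\in\Omega$. For small $\delta$, every continuation of the solution stays in that neighborhood during the pulse and satisfies $z(j+\tau)=z(j)+O(\delta)$. By continuity of $h_1$, we can therefore fix $\delta$ so small that
$$\|e_1(j+\delta)-e_1(j)\|\ge\tfrac12 .$$
Continue the solution to time $j+1$ and repeat. The resulting input is locally bounded, and $e_1$ does not converge. This contradicts (c). ∎

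**Theorem 4 (Where a singular gain is needed).** In any DUIO of rate $0$, every regular node $i$ satisfies $\mathscr K_i=0$. Conversely, in (8) every node with $\mathscr K_i=0$ is linear, and hence regular.

*Proof.* The second statement holds because $K_i=0$ gives $v_i=0$.

For the first, let node $i$ be regular, and suppose that $\kappa=\bar B_ig\in\mathscr K_i$ is a unit vector. Repeat the pulse construction with $\bar u_i=g/\delta$ and $u_i=0$. Then (17) holds, and $y_i(j+\tau)=y_i(j)+O(\delta)$.

Consider any continuation with $\|e\|\le1$ throughout $[j,j+\delta]$. By (17), all estimates then stay in a ball that does not depend on $\delta$. Regularity gives $z_i(j+\tau)=z_i(j)+O(\delta)$, uniformly over such continuations.

Hence, for small $\delta$, either $\|e\|>1$ somewhere in $[j,j+\delta]$, or $\|e_i(j+\delta)-e_i(j)\|\ge1/2$. Doing this for every $j$ contradicts $e(t)\to0$. ∎

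**Remark 2.** Theorem 4 explains the two kinds of hypotheses in earlier continuous-time work. If all nodes are regular, one must either impose (3) everywhere, as in [6], [7], or restrict the inputs, as in [1], [9], [10]. In particular, when (3) fails at some node, no tuning of the sliding-mode observer of [1] makes it converge for all inputs.

### B. DUIO Design for Discrete-time Systems

Let the graph be fixed and strongly connected, with weights scaled so that Assumption 1 holds. Let $\mathbf N_i^k$ be the set of nodes, including $i$, that reach $i$ in at most $k$ hops. Define
$$\mathscr K_i^k=\bigcap_{j\in\mathbf N_i^k}\mathscr K_j ,$$
and let $\Pi_i^k$ be the orthogonal projector onto $(\mathscr K_i^k)^\perp$. Thus $\Pi_i^0=I-K_i$. For $k\ge1$, the positive semidefinite matrix $S_i^k=\sum_{j\in\mathbf N_i^1}\Pi_j^{k-1}$ has kernel $\mathscr K_i^k$, so $(S_i^k)^\dagger S_i^k=\Pi_i^k$.

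At step $t+1$, node $i$ forms $\bar x_i=A\hat x_i(t)+B_iu_i(t)$ and computes
$$
\begin{aligned}
\zeta_i^0&=E_i^\dagger\big(C_i^\top y_i(t+1)+T_i\bar x_i\big)+\Pi_i^0r_i(t),\\
\zeta_i^k&=(S_i^k)^\dagger\sum_{j\in\mathbf N_i^1}\zeta_j^{k-1},\qquad k=1,\dots,d,\\
\hat x_i(t+1)&=\zeta_i^0+K_i\big(\zeta_i^d+(I-\Pi_i^d)\bar x_i+r_i(t)\big).
\end{aligned}\tag{18}
$$
The correction $r_i$ is specified below. In round $k\ge2$, node $i$ broadcasts $\zeta_i^{k-1}$. In round 1, it broadcasts $\zeta_i^0+K_i\hat x_i(t)$.

The two summands of the first message lie in $\mathscr K_i^\perp$ and $\mathscr K_i$, so a receiver can separate them. For $t\ge1$, the receiver also holds $\Pi_i^0\hat x_i(t)$, which is the vector $\zeta_i^0$ of the preceding step. It thus learns $\hat x_i(t)$ one step late, without an extra message.

Consequently, at the end of any step $t\ge2$, node $i$ knows
$$
o_i(t)=\begin{bmatrix}y_i(t)-C_i\hat x_i(t)\\ T_i\big(A\hat x_i(t-1)+B_iu_i(t-1)-\hat x_i(t)\big)\\ \sum_ja_{ij}\big(\hat x_j(t-1)-\hat x_i(t-1)\big)\end{bmatrix}
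=\begin{bmatrix}C_ie_i(t)\\ T_i\big(e_i(t)-Ae_i(t-1)\big)\\ (\Lambda e(t-1))_i\end{bmatrix}.\tag{19}
$$
We put $r_i(0)=r_i(1)=0$. From $t=2$ on, $r_i$ is the output of a local LTI compensator driven by $o_i$ and started at rest. The compensators come from the following result, which combines the theorem of Wang and Davison [17] with the fixed-mode test of Anderson and Clements [18].

**Lemma 3 ([17], [18]).** Consider the system
$$\mathsf x(t+1)=\mathsf A\mathsf x(t)+\sum_i\mathsf B_ir_i(t),\qquad o_i=\mathsf C_i\mathsf x ,$$
and let $\varrho>0$. Suppose that, for all $|\lambda|\ge\varrho$ and all $\mathbf S\subseteq\mathbf N$,
$$\operatorname{rank}\begin{bmatrix}\lambda I-\mathsf A&\mathsf B_{\mathbf N\setminus\mathbf S}\\ \mathsf C_{\mathbf S}&0\end{bmatrix}\ge\dim\mathsf x,\tag{20}$$
where a set subscript collects the corresponding blocks. Then there are proper LTI compensators $o_i\mapsto r_i$ for which the closed loop has spectral radius less than $\varrho$.

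**Theorem 5.** Consider the plant (1b) on a fixed strongly connected digraph. Let $0<\varrho<1$, and suppose that $|\lambda|<\varrho$ for every joint zero. For every $d\ge1$, the compensators can be chosen so that, for all initial states and inputs and all $t\ge1$,
$$\|e(t)\|\le c\varrho^t\|e(0)\|+c\max_{0\le\tau<t}\varrho^{t-\tau}\|\phi(\tau)\|,\qquad \phi_i=(I-\Pi_i^d)\bar B_i\bar u_i .\tag{21}$$
The constant $c$ does not depend on the initial states or the input. In particular, if
$$\mathscr K_i^d=0\qquad\text{for all }i\in\mathbf N,\tag{22}$$
then $\|e(t)\|\le c\varrho^t\|e(0)\|$ for every input.

*Proof.* Put $\tilde\zeta_i^k=\Pi_i^kx(t+1)-\zeta_i^k$. By (2) and (6),
$$E_ix(t+1)=C_i^\top y_i(t+1)+T_i\big(Ax(t)+B_iu_i(t)\big).$$
Together with (18), this gives
$$\tilde\zeta_i^0=E_i^\dagger T_iAe_i(t)-\Pi_i^0r_i(t),\qquad \tilde\zeta_i^k=(S_i^k)^\dagger\sum_{j\in\mathbf N_i^1}\tilde\zeta_j^{k-1}.$$
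Thus $\tilde\zeta^d=G\tilde\zeta^0$ for a constant matrix $G$. The last line of (18) gives
$$e_i(t+1)=\tilde\zeta_i^0+K_i\Big(\tilde\zeta_i^d+(I-\Pi_i^d)\big(Ae_i(t)+\bar B_i\bar u_i(t)\big)-r_i(t)\Big).$$
Since $\mathscr K_i^d\subseteq\mathscr K_i$, we have $K_i(I-\Pi_i^d)=I-\Pi_i^d$. With $K=\operatorname{diag}(K_i)$, it follows that
$$e(t+1)=De(t)-Rr(t)+\phi(t),\qquad R=I+KG(I-K),$$
for a constant matrix $D$. The matrix $R$ is invertible because $(KG(I-K))^2=0$.

We apply Lemma 3 with state $\mathsf x(t)=\operatorname{col}(e(t),e(t-1))\in\mathbb R^{2Nn}$ and outputs (19). Fix $|\lambda|\ge\varrho$ and $\mathbf S\subseteq\mathbf N$. Pivoting on the invertible block $\lambda I$ that belongs to $e(t-1)$ shows that the rank in (20) equals
$$Nn+\operatorname{rank}\begin{bmatrix}\lambda I-D&-R_{\mathbf N\setminus\mathbf S}\\ O_{\mathbf S}&0\end{bmatrix}\ \ge\ Nn+n(N-|\mathbf S|)+\operatorname{rank}O_{\mathbf S},$$
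where
$$O_{\mathbf S}\,\eta=\operatorname{col}_{i\in\mathbf S}\big(C_i\eta_i,\ \lambda^{-1}T_i(\lambda I-A)\eta_i,\ \lambda^{-1}(\Lambda\eta)_i\big).$$
It remains to show that $\operatorname{rank}O_{\mathbf S}\ge n|\mathbf S|$.

Let $\eta\in\mathbb C^{Nn}$ vanish outside $\mathbf S$ and satisfy $O_{\mathbf S}\eta=0$. Then $\eta^*\Lambda\eta=0$. Assumption 1, applied to the real and imaginary parts of $\eta$, shows that all $\eta_i$ equal one vector $\omega$. If $\mathbf S\ne\mathbf N$, then $\omega=0$. If $\mathbf S=\mathbf N$, then $\omega$ satisfies (7), and $\omega=0$ because $\lambda\notin\mathcal Z$. Hence $O_{\mathbf S}$ is injective on a subspace of dimension $n|\mathbf S|$, and (20) holds.

From $t=2$ on, the closed loop is therefore an LTI system with spectral radius less than $\varrho$, driven only by $\phi$. Its state at $t=2$ is linear in $e(0)$, $\phi(0)$ and $\phi(1)$. Variation of constants gives (21). Under (22), we have $\Pi_i^d=I$ and $\phi=0$. ∎

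**Corollary 1 (Existence of a design).** Let the digraph be fixed and strongly connected, let $B$ have full column rank, and let $d\ge1$. Some $d$-round scheme achieves $e(t)\to0$ for all initial states and inputs if and only if (22) holds and every joint zero lies in the open unit disc.

*Proof.* *(Sufficiency)* The set $\mathcal Z$ is finite, so Theorem 5 applies with some $\varrho<1$.

*(Necessity)* A joint zero with $|\lambda|\ge1$ is excluded as in Theorem 3, using $x(t)=\lambda^t\omega$ and $u(t)=\lambda^tg$.

Suppose that $0\ne\kappa\in\mathscr K_i^d$. Write $\kappa=Bg$ as in Lemma 1, with $\mathbf S=\mathbf N_i^d$. Given the past, compare the choices $u(t)=0$ and $u(t)=g$. They give the same $y_j(t+1)$ and $u_j(t)$ at every node $j\in\mathbf N_i^d$. The new data of the other nodes cannot reach node $i$ in $d$ rounds, so both choices give the same $\hat x_i(t+1)$.

The two values of $x(t+1)$ differ by $\kappa$. Hence one choice gives $\|e_i(t+1)\|\ge\|\kappa\|/2$. Making that choice at every step prevents convergence. ∎

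**Remark 3.** Under Assumption 2, condition (22) holds once $d$ reaches the diameter of the graph. By Theorem 1, the hypothesis (5) of [1], [11] therefore allows exact convergence with finitely many rounds. The compensators are designed offline from the plant and the graph, and we make no claim that their order is minimal.

Table I compares the results with those of [1].

**Table I. Hypotheses and guarantees**

| | Reference [1] | This paper |
|---|---|---|
| Continuous-time condition | (4) | $\bigcap_i\mathscr K_i=0$ and stable joint zeros |
| Continuous-time unknown inputs | Known bound | Locally bounded |
| Continuous-time graph | Fixed, undirected, connected | Assumption 1 |
| Continuous-time nonlinear term | Sign function | Funnel gain on $\mathscr K_i$ |
| Continuous-time error | Tends to zero | Exponential bound, uniform in the input |
| Discrete-time condition | (5) | Stable joint zeros, and (22) for exactness |
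| Discrete-time error | Bound proportional to the state norm | Geometric decay under (22), bound (21) otherwise |

## V. Illustrative Examples

### A. Continuous-time System

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and take
$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=I_3,\qquad C_1=\mathbf e_1^\top,\qquad C_2=\mathbf e_3^\top .$$
There are two nodes, joined by an edge. Node 1 knows the first input and node 2 knows the second. The third input is unknown to both. Then
$$\mathscr K_1=\operatorname{span}\{\mathbf e_2,\mathbf e_3\},\qquad\mathscr K_2=\operatorname{span}\{\mathbf e_1\},$$
so (3) fails at both nodes.

Conditions (4) and (5) fail as well. A $(C_1,A)$-invariant subspace that contains $\mathbf e_2$ and $\mathbf e_3$ also contains $A\mathbf e_2=\mathbf e_1$. The only proper subspace that contains $\operatorname{Im}\bar B_2$ is $\operatorname{span}\{\mathbf e_1,\mathbf e_3\}$, and its quotient has the fixed eigenvalue $0$. Hence $\mathscr W^*_{g,1}=\mathscr W^*_{g,2}=\mathbb R^3$.

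On the other hand, $\mathscr K_1\cap\mathscr K_2=0$. There are no joint zeros, because $\operatorname{Ker}C=\operatorname{span}\{\mathbf e_2\}$ and $T_1(\lambda I-A)\mathbf e_2=-\mathbf e_1$. Here $E_1=\operatorname{diag}(2,0,0)$ and $E_2=\operatorname{diag}(0,1,1)$. For any $\ell>0$, the gains
$$L_1=\operatorname{col}(4\ell,2\ell^2,0),\qquad L_2=\operatorname{col}(0,1,\ell)$$
give $\det(\lambda I-\bar M)=(\lambda+\ell)^3$. Theorem 2 therefore yields any prescribed exponential rate, for all inputs.

### B. Discrete-time System

Consider the four-node ring of [1, Section V-A], with the discrete-time matrices as printed there and $B=[B_a\ B_b\ B_c]$.

Node 4 has $\bar B_4=B_a$ and $C_4B_a=0.0069\ne0$, so $\mathscr K_4=0$. This gives $\mathscr K_i^1=0$ for $i=1,3,4$. For node 2,
$$\mathscr K_2^1\subseteq\operatorname{Im}\bar B_1\cap\operatorname{Im}\bar B_2=\operatorname{Im}[B_a\ B_c]\cap\operatorname{Im}B_b=0 .$$

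The same intersection shows that a joint zero would require an eigenvector $\omega$ of $A$ in $\operatorname{Ker}C$, that is, with $\omega_1=\omega_2=\omega_3=\omega_4+\omega_6=0$. The third row of $A$ forces $\omega_4=0$, and hence $\omega_6=0$. The sixth row then forces $\omega_5=0$. So there are no joint zeros.

By Theorem 5, one round per sample gives exact convergence at any prescribed geometric rate. The design in [1] uses twelve rounds for this plant and guarantees an error bound proportional to the state norm.

## VI. Concluding Remarks

For an input matrix of full column rank and a graph satisfying Assumption 1, a continuous-time network that exchanges only estimates can reject arbitrary locally bounded inputs exactly when a finite-dimensional fusion center can. The blind subspace of a node determines whether that node needs a singular gain. In discrete time, the intersections of these subspaces over neighborhoods determine the number of rounds needed for exact estimation.

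Both designs compute their gains from the full plant model, and the continuous-time design relies on delay-free links. Abruptly switching graphs, unbalanced time-varying graphs and decentralized computation of the gains are left open.
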